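# Lower Bounds for Conformal Margin Risk Minimization: Hard Trimming Repels Margins from Its Own Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal margin risk minimization (CMRM) learns from noisy labels by rewarding the confidence margins that exceed a batch quantile. Its analysis assumes a positive margin density at that quantile, so that a batch of size $s$ locates the threshold to within $\tilde O(1/\sqrt s)$. We show that minimizing the objective works against this assumption. Consider cross-entropy with hard trimming at a fixed level, minimized over all classifiers, and any distribution in which every label has probability at least $\rho>0$ at every input. At every minimizer, the threshold fluctuates by at least a constant that does not depend on $s$. Moreover, the batch bias and the excess trimmed objective are both $\Theta(1/\sqrt s)$ for *each* such distribution, however smooth. With sigmoid trimming in the same setting, near-minimizers cannot keep fixed upper and lower density bounds as the batch grows and the temperature vanishes. Finally, we study regularized binary logistic models on $n$ Gaussian inputs of dimension $d$, with $\log n\lesssim d\le n$ and large $s\le n$. There, hard trimming forces threshold fluctuations of $\Omega(d/n)$ for arbitrary labels. Under full-support noise with nonzero signal, the rate is $1/\sqrt s+d/n$ up to a factor $\log(en/d)$.

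## 1 Introduction

A common defense against label noise is to train mainly on the examples that the current model finds plausible. CMRM (Shi et al., 2026) does this with one regularizer. It ranks each batch by confidence margin, takes a conformal quantile as a threshold, and rewards the margins above it.

The theory of CMRM treats this threshold as an accurate estimate of a population quantile. For a fixed classifier whose margin density is positive at the quantile, its error is $\tilde O(1/\sqrt s)$. Shi et al. regard this density condition as automatic in ordinary training. Under such a condition, the bias of the batch risk is even $O(1/s)$ (Levy et al., 2020), which suggests that their analysis can be sharpened.

However, the classifier of interest is not fixed. It minimizes an objective that contains the threshold, and its margin distribution changes with $s$. This leads to our question: *How accurate can the batch threshold and the batch risk be at the classifier that the objective selects?*

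We answer it for hard trimming, the zero-temperature form of CMRM. This is the natural regime for the question, since the learning bound of Shi et al. contains the temperature as an additive error. The mechanism is a repulsion. If many margins lie near the threshold, moving half of them up and half down gains at first order in the trimmed reward, and costs only at second order in cross-entropy. A minimizer therefore depletes the neighborhood of its own quantile until the threshold is random enough to remove the gain. Table 1 summarizes the resulting rates.

| Classifier | Threshold spread | Batch bias |
|---|---|---|
| Fixed, with a regular margin density (Shi et al., 2026; Levy et al., 2020) | $O(1/\sqrt s)$ | $O(1/s)$ |
| **Population minimizer, any full-support noise** (Theorems 1 and 2) | $\Theta(1)$ | $\Theta(1/\sqrt s)$ |
| **Empirical minimizer, Gaussian logistic model** (Theorem 4(b)) | $\tilde\Theta(1/\sqrt s+d/n)$ | $\tilde\Theta(1/s+d/(n\sqrt s))$ |

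**Table 1: Rates for hard trimming at a fixed level.** The two quantities are defined in Section 3. The notation $\tilde\Theta$ hides a factor $\log(en/d)$.

**Contributions.** The first three results concern cross-entropy, an unrestricted class of classifiers, any number of labels, and noisy label probabilities bounded away from zero.

- With hard trimming, the threshold at a minimizer does not concentrate. The margin density at the quantile, if it exists and is continuous there, is $O(1/\sqrt s)$.
- With hard trimming, the batch bias and the excess trimmed objective of a minimizer are $\Theta(1/\sqrt s)$ for every such distribution.
- With sigmoid trimming, minimizers cannot have uniformly regular margin densities as $s\to\infty$ and the temperature tends to zero.
- We prove a finite-sample repulsion inequality for smooth models with hard trimming. It gives rates that are sharp up to a logarithm for Gaussian logistic models with full-support noise and nonzero signal.

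## 2 Related Work

**Batch quantiles in training.** The closest work besides Shi et al. (2026) is that of Levy et al. (2020). They write batch conditional value at risk as a Beta-weighted integral of the quantile function, a representation that we use. They bound its bias by $O(1/\sqrt s)$, show that Bernoulli losses attain this rate, and obtain $O(1/s)$ for Lipschitz quantile functions. For the set-size loss of conformal training (Stutz et al., 2022), Shi et al. (2025) place the error of a fixed regular classifier between $\Omega(1/s)$ and $\tilde O(1/\sqrt s)$. Noorani et al. (2024) show that the gradient estimator of conformal training has nonvanishing variance. Shah et al. (2020) and Haddock et al. (2026) analyze the convergence of stochastic methods that keep small losses. The bias bounds above take the score distribution as given. We derive its irregularity from optimality, which yields lower bounds for each distribution separately.

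**Repulsion at optima.** Our two main tools have precedents in other fields. Exchange arguments give the Coulomb gap of Efros and Shklovskii (1975), and optimality conditions for least trimmed squares (Hawkins, 1994) and $k$-means (Telgarsky and Vattani, 2010). Rewards based on rank produce diffuse equilibria in contests (Baye et al., 1996; Nutz and Zhang, 2021). The link between minimizers over distributions and equilibria is familiar from potential games (Blanchet and Carlier, 2016). We adapt these ideas to margins, where all labels of an input share one probability vector.

## 3 Problem Setup and Motivation

**Notations.** Let $X$ be an input, let $\widetilde Y$ be its observed label among $K\ge2$ classes, and put $\eta_y(x)=\mathbb P(\widetilde Y=y\mid X=x)$. A classifier $f$ maps $X$ to a probability vector $P$, possibly using independent randomness. Its margin is $M=M_{\widetilde Y}(P)\in[-1,1]$, where
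$$M_y(p)=p_y-\max_{y'\ne y}p_{y'}.$$
Let $G$ be the CDF of $M$, let $Q(u)=\inf\{t:G(t)\ge u\}$, and let $\tau=Q(\alpha)$ for a trimming level $\alpha\in(0,1)$. The sigmoid function is $\sigma$.

**Batch threshold.** The threshold $\widehat\tau$ is the $k$-th smallest of $s$ independent margins, where $k=\alpha(s+1)$. We take $k$ to be an integer; rounding $\alpha$ to achieve this changes the trimmed risk below by at most $1/(s+1)$. In law, $\widehat\tau=Q(U)$ with $U\sim\mathrm{Beta}(k,s+1-k)$. This variable has mean $\alpha$ and standard deviation
$$v=\sqrt{\alpha(1-\alpha)/(s+2)}.$$
Let $w$ be the CDF of $U$, so that $H=w\circ G$ is the CDF of $\widehat\tau$. Since $U$ has a log-concave density, Lemmas 5.4 and 5.5 of Lovász and Vempala (2007) give
$$w'\le 1/v,\qquad w'(\alpha)\ge 1/(8v),\qquad 1/e\le w(\alpha)\le1-1/e. \tag{1}$$

**Objectives.** The trimmed risk, its hard batch version, and its sigmoid batch version at temperature $T>0$ are
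$$\mathcal L(f)=-\int_\alpha^1Q,\qquad \mathcal L^s(f)=-\mathbb E\int_U^1Q=-\int_0^1wQ,\qquad \mathcal L^{s,T}(f)=-\mathbb E\Big[M\,\sigma\Big(\frac{M-\widehat\tau}{T}\Big)\Big].$$
Here $M$ and $\widehat\tau$ are independent, as in the surrogate of Shi et al. (2026). For continuous $G$, we have $\mathcal L^s=\lim_{T\to0}\mathcal L^{s,T}$; in general, $\mathcal L^s$ breaks ties at random. If a batch is instead trimmed by its own ranks and $k\ge2$, the expected risk has the same form with $(s-1,k-1)$ in place of $(s,k)$.

For $\lambda>0$, define
$$J(f)=\mathbb E[-\log P_{\widetilde Y}]+\lambda\mathcal L(f),$$
and define $J^s$ and $J^{s,T}$ in the same way. The *threshold spread* and the *batch bias* are
$$S(f)=\min_t\mathbb E|\widehat\tau-t|,\qquad B(f)=\mathcal L^s(f)-\mathcal L(f).$$
A lower bound on $S$ rules out concentration around any value, including $\tau$.

**Limitations of existing analyses.** If the margin density is at least $g_0$ near $\tau$, the proof of Proposition 1 of Shi et al. (2026) bounds the threshold error by $\tilde O(1/(g_0\sqrt s))$. If the density is at most $g_\infty$, the proof of their Lemma 3 bounds the smoothing error by $2g_\infty T$. Both constants depend on $f$. To carry these rates over to minimizers, one must control the constants as $s$ and $T$ vary.

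## 4 Lower Bounds for CMRM

We first minimize over all classifiers, and then turn to parametric models on finite samples. All proofs are in Appendix A.

### 4.1 Population Minimizers

**Assumption 1 (Full-support noise).** There is $\rho>0$ with $\eta_y(x)\ge\rho$ for all $x$ and $y$.

The noise may otherwise depend on the input in any way. Some condition of this kind is needed: with deterministic observed labels, the minimizer has margin identically one.

Minimizers of $J^s$ exist among randomized classifiers. If $X$ has no atoms, deterministic classifiers achieve the same infima, so the results also cover every minimizer over deterministic classifiers (Lemma 3). In this subsection, $c,C>0$ depend only on $\lambda$ and $\rho$, and
$$\kappa=\frac{\lambda\rho^3}{2(1+2\lambda)^2}.$$

**Theorem 1 (The threshold does not concentrate).** *Under Assumption 1, let $f_s$ minimize $J^s$. For every interval $I$,*
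$$\mathbb P(\widehat\tau\in I\setminus\{0\})\le|I|/\kappa,\qquad \mathbb P(\widehat\tau=0)\le1-\rho.$$
*Consequently, $S(f_s)\ge\kappa\rho^2/9$ for all $s$ and $\alpha$. If $G$ is continuously differentiable near $\tau$, its density satisfies $g(\tau)\le8v/\kappa$.*

**Remark 1.** This does not contradict the fixed-classifier proposition of Shi et al. It shows that, at the minimizer, their constant $1/g_0$ grows at least like $\sqrt s$ and cancels the rate. The batches here are fresh draws from the population, so the effect is not caused by overfitting.

A threshold that moves inside a nearly empty interval might still be harmless. The next theorem determines its cost.

**Theorem 2 (Exact order of the batch error).** *Under Assumption 1, every minimizer $f_s$ of $J^s$ satisfies*
$$cv\le B(f_s)\le v,\qquad cv\le J(f_s)-\inf_fJ(f)\le\lambda v.$$

**Remark 2.** The upper bounds are essentially those of Levy et al. (2020). The lower bounds show that no smoothness condition on the data restores the $1/s$ rate in this setting. The second one also shows that the bias is more than a constant shift of the objective. Since $B\ge0$, a one-sided bound on $\mathcal L-\mathcal L^s$ needs no batch term. A two-sided bound, or a guarantee that $f_s$ nearly minimizes $J$, needs the full order $v$.

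**Theorem 3 (Sigmoid trimming).** *Under Assumption 1, suppose $J^{s,T}(f)\le\inf J^{s,T}+\varepsilon$. Suppose the margin of $f$ has a density $g\le g_\infty$, with $g\ge g_0>0$ on $(\tau-r_0,\tau+r_0)$. Then*
$$g_0r_0\le C\,(v+g_\infty T+\varepsilon).$$

**Remark 3.** Thus no fixed triple $(g_0,r_0,g_\infty)$ remains valid as $s\to\infty$ and $T,\varepsilon\to0$. The theorem does not say which constant degenerates. It is informative only at small temperature, and does not bear on the experiments of Shi et al., which use $T=1$.

### 4.2 Finite Samples and Model Dimension

Now replace the population by the empirical distribution of $n$ examples, so that batches are drawn with replacement. Let $M_i(\theta)$ be the margins of a model with an unconstrained Euclidean parameter $\theta$. Let $\mathcal L_{\rm cl}$ be any base loss, and put $w_r=n\int_{(r-1)/n}^{r/n}w$. These weights increase with $r$. By the rearrangement inequality, the hard batch objective is
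$$\widehat J^s=\min_\pi J_\pi,\qquad J_\pi(\theta)=\mathcal L_{\rm cl}(\theta)-\frac\lambda n\sum_{i=1}^nw_{\pi(i)}M_i(\theta), \tag{2}$$
where $\pi$ ranges over permutations.

**Proposition 1 (Repulsion between margins).** *Suppose every $J_\pi$ has an $L$-Lipschitz gradient. At a global minimizer of $\widehat J^s$, any two examples $i,j$ with margin ranks $r<r'$ satisfy*
$$M_j-M_i\ge\frac{\lambda\|\nabla M_j-\nabla M_i\|^2}{2Ln}\,(w_{r'}-w_r).$$

The weights rise from near zero to near one over about $nv$ ranks. A larger batch narrows this window, but does not reduce the rise that drives the margins apart.

We apply this to binary logistic models. Let the $X_i\sim N(0,I_d)$ be independent, let $\widetilde Y_i\in\{\pm1\}$, and put $Z_i=\widetilde Y_iX_i$. Then
$$M_i(\theta)=\tanh\frac{\langle\theta,Z_i\rangle}2,\qquad \mathcal L_{\rm cl}(\theta)=\frac1n\sum_i\log\big(1+e^{-\langle\theta,Z_i\rangle}\big)+\frac\mu2\|\theta\|^2.$$
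The quantities $S$ and $B$ now refer to the empirical distribution.

**Theorem 4 (Rates in the dimension).** *Fix $\lambda,\mu>0$ and $a\in(0,1/2]$. There are constants $c,C,s_0$ such that the following holds whenever $\alpha\in[a,1-a]$, $s_0\le s\le n$, and $100\log n\le d\le n$.*

*(a) With probability at least $1-C/n$ over the inputs, for every choice of labels and every global minimizer $\widehat\theta$ of $\widehat J^s$,*
$$S(\widehat\theta)\ge c\,\frac dn,\qquad B(\widehat\theta)\ge c\,\frac d{n\sqrt s}.$$

*(b) Suppose also that the examples are i.i.d., that Assumption 1 holds, and that $\|\mathbb E[\widetilde YX]\|\ge b>0$. Let $\Gamma=\log(en/d)$. With probability at least $1-C/n$, for every global minimizer, both $S(\widehat\theta)$ and $\sqrt s\,B(\widehat\theta)$ lie between*
$$c\Big(\frac1{\Gamma\sqrt s}+\frac dn\Big)\qquad\text{and}\qquad C\Big(\frac1{\sqrt s}+\frac{\Gamma d}n\Big).$$

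*The constants depend only on $\lambda,\mu,a$, and in (b) also on $\rho,b$.*

**Remark 4.** Up to logarithms, there is a transition at $s\approx(n/d)^2$. Below it, the fixed-classifier rates hold. Above it, larger batches no longer stabilize the threshold, and the bias decays only as $1/\sqrt s$. When $d$ is proportional to $n$, the bounds match up to constants and agree with the population rates.

## 5 Example and Results

We give a case in which the minimizer is explicit. Let $K=2$, let $X$ be uniform on $[0,1]$, and let the clean label be a function of $X$ that is flipped independently with probability $\rho\in(0,1/2)$. Define
$$\phi(z)=\frac{z-1+2\rho}{1-z^2},\qquad \omega(x)=(1-\rho)\,w\big(\rho+(1-\rho)x\big)-\rho\,w\big(\rho(1-x)\big).$$
The function $\phi$ is an increasing bijection from $(-1,1)$ to $\mathbb R$.

**Proposition 2 (Limit law of the threshold).** *Fix a rational $\alpha\ne\rho$. The deterministic classifier that gives the clean label the margin $m(x)=\phi^{-1}(\lambda\omega(x))$ minimizes $J^s$. Its margin density is smooth and positive near $\tau$. As $s\to\infty$ with $\alpha(s+1)$ an integer,*
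$$\widehat\tau\ \xrightarrow{\ d\ }\ \begin{cases}\phi^{-1}\big(\lambda(1-\rho)V\big),&\alpha>\rho,\\ -\phi^{-1}\big(\lambda(1-\rho-\rho V)\big),&\alpha<\rho,\end{cases}$$
*where $V$ is uniform on $[0,1]$.*

**The density assumption holds at every batch size.** Each of these minimizers satisfies the hypothesis of Proposition 1 of Shi et al. Nevertheless, the threshold has a continuous limit law.

**The effect is visible at ordinary parameter values.** With $20\%$ noise and $\alpha=\lambda=0.25$, the support of the limit law is approximately $[0.60,0.70]$.

## 6 Conclusion

The regularity of a margin distribution is affected by the objective that produces it. For hard trimming with cross-entropy, unrestricted classifiers and full-support noise, the threshold at a minimizer stays random, and the cost of batching is exactly of order $1/\sqrt s$. In the Gaussian logistic model, the ratio $d/n$ governs the same effect. Our results concern global minimizers and near-minimizers. They do not describe test accuracy or the iterates of stochastic gradient descent. Whether the logarithm in Theorem 4 is necessary remains open.

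## References

- M. Baye, D. Kovenock, and C. de Vries. The all-pay auction with complete information. *Economic Theory*, 1996.
- A. Blanchet and G. Carlier. Optimal transport and Cournot–Nash equilibria. *Mathematics of Operations Research*, 2016.
- S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- A. Efros and B. Shklovskii. Coulomb gap and low temperature conductivity of disordered systems. *Journal of Physics C*, 1975.
- J. Haddock, A. Ma, and E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.
- D. Hawkins. The feasible solution algorithm for least trimmed squares regression. *Computational Statistics & Data Analysis*, 1994.
- D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
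- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- S. Noorani, O. Romero, N. Dal Fabbro, H. Hassani, and G. Pappas. Conformal risk minimization with variance reduction. arXiv:2411.01696, 2024.
- M. Nutz and Y. Zhang. Mean field contest with singularity. arXiv:2103.04219, 2021.
- W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.
- V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.
- Y. Shi, H. Shahrokhi, X. Jia, X. Chen, J. Doppa, and Y. Yan. Direct prediction set minimization via bilevel conformal classifier training. *ICML*, 2025.
- Y. Shi, P. Li, Z. Zhang, J. Doppa, and Y. Yan. Conformal margin risk minimization: an envelope framework for robust learning under label noise. *AISTATS*, 2026. arXiv:2604.06468.
- D. Stutz, K. Dvijotham, A. T. Cemgil, and A. Doucet. Learning optimal conformal classifiers. *ICLR*, 2022.
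- M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. *AISTATS*, 2010.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

## A Technical Proofs

We use three lemmas, which are proved in Section A.7. Put
$$W(x)=\mathbb E(x-U)_+,\qquad R(x,x_0)=W(x)-W(x_0)-w(x_0)(x-x_0).$$
Since $W'=w$, (1) gives $0\le R(x,x_0)\le(x-x_0)^2/(2v)$.

**Lemma 1 (Spread and bias).** *Every classifier satisfies $\mathcal L^s=\alpha-1+\int_{-1}^1W(G(t))\,dt$ and $0\le B\le v$. If $\beta\le H\le1-\beta$ on an interval of length $D$, then $S\ge\beta D$ and $B\ge\beta^2Dv/2$.*

**Lemma 2 (Pointwise optimality).** *Let $f_0$ have finite objective, output $P_0$, margin CDF $G_0$, and threshold $\widehat\tau_0$. Define*
$$\Phi(m)=\mathbb E(m-\widehat\tau_0)_+,\qquad F_x(p)=\sum_y\eta_y(x)\big[-\log p_y-\lambda\Phi(M_y(p))\big].$$
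*Every classifier $f$ satisfies*
$$J^s(f)-J^s(f_0)=\mathbb E[F_X(P)-F_X(P_0)]+\lambda\int_{-1}^1R(G(t),G_0(t))\,dt. \tag{3}$$
*Under Assumption 1, $f_0$ minimizes $J^s$ if and only if $P_0$ minimizes $F_X$ almost surely.*

**Lemma 3 (Randomized classifiers).** *Under Assumption 1, $J^s$ has a minimizer. If $X$ has no atoms, the infima of $J$, $J^s$ and $J^{s,T}$ are unchanged by restricting to deterministic classifiers.*

### A.1 Proof of Theorem 1

Apply Lemma 2 with $f_0=f_s$, and let $\nu$ be the law of $\widehat\tau$. The function $\Phi$ is convex and $1$-Lipschitz, with right derivative $H$. Since $\widehat\tau=Q(U)$ in law, (1) gives, for every Borel set $N$,
$$\nu(N)\le\mathbb P(M\in N)/v. \tag{4}$$
In Steps 1–4, $p$ is a minimizer of $F_x$ and $\eta_y=\eta_y(x)$.

**Step 1: The probabilities are bounded below.** Move from $p$ to $(1-t)p+te_y$. The cross-entropy has derivative $1-\eta_y/p_y$ at $t=0$, and each margin changes by at most $2t$. Optimality gives $1-\eta_y/p_y+2\lambda\ge0$. Hence
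$$p_y\ge q:=\rho/(1+2\lambda)\quad\text{for all }y.$$

**Step 2: Directions along which all margins are affine.** Call a nonempty proper set $A$ of labels a *top set* if $\min_Ap>\max_{A^c}p$. For such a set, let $h=\mathbf 1_A-(|A|/K)\mathbf 1$. For $t\ge0$ and for small $t<0$, the coordinates of $p+th$ keep their order. Therefore
$$M_y(p+th)=M_y(p)+t\xi_y,\qquad \xi_y=\begin{cases}-1,&y\notin A,\\ 1,&A=\{y\},\\ 0,&\text{otherwise.}\end{cases} \tag{5}$$
Note that $\xi_y\ne0$ implies $M_y(p)\ne0$. The cross-entropy $\psi(t)=-\sum_y\eta_y\log(p_y+th_y)$ satisfies
$$\psi''(0)\le q^{-2},\qquad \psi''(t)\le4q^{-2}\quad\text{for }|t|\le q/2. \tag{6}$$

**Step 3: The density away from zero.** Suppose $m=M_y(p)\ne0$. The set of largest coordinates of $p$ is then a top set with $\xi_y=\pm1$. By optimality, $F_x(p+th)+F_x(p-th)\ge2F_x(p)$. All second differences of $\Phi$ are nonnegative, so we may keep only the label $y$:
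$$\lambda\rho\,[\Phi(m+t)+\Phi(m-t)-2\Phi(m)]\le t^2/q^2+o(t^2).$$
The bracket equals $\mathbb E(t-|\widehat\tau-m|)_+$, which is at least $\frac t2\nu([m-\frac t2,m+\frac t2])$. Thus
$$\limsup_{t\downarrow0}\frac{\nu([m-\frac t2,m+\frac t2])}t\le\frac2{\lambda\rho q^2}=\frac1\kappa.$$
By Lemma 2, this holds almost surely at $m=M$ on $\{M\ne0\}$. By (4), it holds for $\nu$-almost every $m\ne0$.

The symmetric derivative of a measure is infinite almost everywhere with respect to its singular part, and equals its density Lebesgue-almost everywhere (Rudin, 1987, Theorems 7.14 and 7.15). So $\nu$ is absolutely continuous on $\mathbb R\setminus\{0\}$, with density at most $1/\kappa$.

**Step 4: The atom at zero.** We claim that
$$H(0-)\ge\rho H(0). \tag{7}$$
This is immediate if $\nu(\{0\})=0$. Otherwise, by (4), some $F_x$ has a minimizer $p$ whose set $A$ of largest coordinates has at least two elements. The directions $e_y-\mathbf 1_A/|A|$, for $y\in A$, sum to zero. The cross-entropy therefore has a nonpositive derivative along one of them.

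A small step $t>0$ in that direction raises $M_y$ from $0$ to $t$, so $\Phi(M_y)$ rises by at least $tH(0)$. Every other margin is nonpositive and falls by at most $t$, so its value under $\Phi$ falls by at most $tH(0-)$. Optimality gives
$$0\le\lambda t\,[H(0-)-\rho H(0)]+o(t).$$
This proves (7), and hence $\nu(\{0\})\le1-\rho$.

**Step 5: Conclusion.** Set $\beta=\rho/6$, $t_-=\inf\{H\ge\beta\}$, and $t_+=\inf\{H>1-\beta\}$. By Steps 3 and 4,
$$1-2\beta\le\nu([t_-,t_+])\le1-\rho+(t_+-t_-)/\kappa.$$
Consequently,
$$\beta\le H\le1-\beta\quad\text{on an interval }I_0\subset[-1,1]\text{ of length }D=2\kappa\rho/3. \tag{8}$$
Lemma 1 gives $S(f_s)\ge\kappa\rho^2/9$.

If $G$ is continuously differentiable near $\tau$, then $G(\tau)=\alpha$ and $H'=w'(G)g$ is continuous there. Step 3 gives $w'(\alpha)g(\tau)\le1/\kappa$, and (1) yields $g(\tau)\le8v/\kappa$. ∎

### A.2 Proof of Theorem 2

The bounds on $B$ follow from (8) and Lemma 1. For every $f$,
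$$J(f_s)\le J^s(f_s)\le J^s(f)\le J(f)+\lambda v.$$
It remains to construct a classifier that improves $J(f_s)$ by $cv$. We keep the notation of Section A.1.

**Step 1: Margins that receive a fractional weight.** Define
$$N=\begin{cases}\{m<\tau:H(m)\ge\beta\},&\tau\le0,\\ \{m>\tau:H(m)\le1-\beta\},&\tau>0.\end{cases}$$
By Theorem 1, $H$ is continuous away from zero. So is $G$, because $w$ is strictly increasing.

If $\tau\le0$, then (1) and (7) give $H(\tau-)\ge\rho H(\tau)\ge\rho/e$, so $\nu(N)\ge\rho/e-\beta\ge\beta$. If $\tau>0$, then $H(\tau)=w(\alpha)\le1-1/e$, so again $\nu(N)\ge\beta$. Let $\mathcal E$ be the event that $M_y(P)\in N$ for some $y$. By (4), $\mathbb P(\mathcal E)\ge\beta v$.

**Step 2: The perturbation.** Margins are ordered in the same way as the coordinates of $P$. On $\mathcal E$, the set $A=\{y:M_y(P)\ge\tau\}$ is therefore a top set. Indeed, for $\tau\le0$ it contains the largest coordinates and excludes the label with margin in $N$. For $\tau>0$ it consists of that label alone.

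Let $f'$ output $P+th$ on $\mathcal E$, with $h$ as in (5) and $0<t\le q/2$, and output $P$ elsewhere. Write $M'$ for its margin.

Choose $\zeta:\mathbb R\to[0,1]$ equal to $0$ below $\tau$ and $1$ above $\tau$, with $\mathbb E\zeta(M)=1-\alpha$. If $\tau>0$, there is no atom at $\tau$, and we take $\zeta(\tau)=1$. Among all weights in $[0,1]$ with mean $1-\alpha$, the largest weighted mean comes from keeping the largest values. Hence
$$\mathcal L(f_s)=-\mathbb E[\zeta(M)M],\qquad \mathcal L(f')\le-\mathbb E[\zeta(M)M'].$$

**Step 3: The gain.** Write $M_y=M_y(P)$. Since $\Phi$ is differentiable away from zero, pointwise optimality along $h$ gives $\psi'(0)=\lambda\sum_y\eta_y\xi_yH(M_y)$. With (6), this yields
$$J(f')-J(f_s)\le\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\lambda t\sum_y\eta_y\xi_y\big(H(M_y)-\zeta(M_y)\big)+\frac{2t^2}{q^2}\Big)\Big].$$
The factor $\xi_y(H(M_y)-\zeta(M_y))$ equals $-H(M_y)$ if $y\notin A$, equals $H(M_y)-1$ if $A=\{y\}$, and vanishes otherwise. It is never positive, and it is at most $-\beta$ when $M_y\in N$. Taking $t=\lambda\rho\beta q^2/4\le q/2$ gives
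$$J(f')-J(f_s)\le-\beta v\,(\lambda\rho\beta q)^2/8.\qquad∎$$

### A.3 Proof of Theorem 3

Let $f_s$ minimize $J^s$, with margin CDF $G_s$. The symbols $G$ and $\tau$ refer to $f$.

**Step 1: The classifier nearly minimizes the hard objective.** For any classifier, write $M=Q(V)$ with $V$ uniform and independent of $U$. Then $\mathcal L^s=-\mathbb E[M\mathbf 1_{V>U}]$, and therefore
$$|\mathcal L^{s,T}-\mathcal L^s|\le\mathbb E\big[|M|e^{-|M-\widehat\tau|/T}\big].$$
For $f$, the right side is at most $2g_\infty T$. For $f_s$, the event $\{\widehat\tau=0\}$ contributes at most $T$, and its complement contributes at most $2T/\kappa$ by Theorem 1. Since $g_\infty\ge1/2$,
$$J^s(f)-J^s(f_s)\le\varepsilon+Cg_\infty T. \tag{9}$$

**Step 2: A regular density is costly.** We have $W(x)\ge(x-\alpha)_+$. Every tangent line of $W$ takes a value at most $W(\alpha)\le v/2$ at $\alpha$. Thus
$$R(x,x_0)\ge\min\{w(x_0),1-w(x_0)\}\,|x-\alpha|-v/2.$$
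Apply (3) with $f_0=f_s$. Its first term is nonnegative. Using the last bound with $x_0=G_s(t)$ on the interval $I_0$ of (8), and $R\ge0$ elsewhere, we obtain
$$J^s(f)-J^s(f_s)\ge\lambda\beta\int_{I_0}|G(t)-\alpha|\,dt-\lambda Dv/2.$$
The density assumption gives $|G(t)-\alpha|\ge g_0\min\{|t-\tau|,r_0\}$. At least half of $I_0$ lies at distance $D/4$ or more from $\tau$. Since $r_0\le1$ and $D\le2$, the integral is at least $g_0r_0D^2/8$. Combining this with (9) proves the theorem. ∎

### A.4 Proof of Proposition 1

Let $\pi$ be the ranking at a minimizer $\widehat\theta$. By (2), $\widehat\theta$ also minimizes $J_\pi$, so $\nabla J_\pi(\widehat\theta)=0$. Let $\pi'$ exchange the ranks of $i$ and $j$, and put $\delta=\lambda(w_{r'}-w_r)/n>0$. Then $J_{\pi'}=J_\pi+\delta(M_j-M_i)$. One gradient step on $J_{\pi'}$ with step size $1/L$ gives
$$\widehat J^s(\widehat\theta)\le\inf J_{\pi'}\le\widehat J^s(\widehat\theta)+\delta(M_j-M_i)-\frac{\delta^2}{2L}\|\nabla M_j-\nabla M_i\|^2.$$
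Rearranging and dividing by $\delta$ proves the claim. ∎

### A.5 Proof of Theorem 4

Throughout, $v\asymp1/\sqrt s$.

**Step 1: The design.** For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Apply this to the data matrix with $t=\sqrt n$, and to each pair of inputs with $t=\sqrt d/4$. With probability at least $1-C/n$,
$$\frac1n\sum_i\langle\theta,Z_i\rangle^2\le9\|\theta\|^2,\qquad \|xZ_i-yZ_j\|^2\ge\frac d4(x^2+y^2) \tag{10}$$
for all $\theta$, all $i\ne j$, and all real $x,y$. This event does not depend on the labels. On it, every $J_\pi$ has an $L$-Lipschitz gradient with $L=\mu+9(1+\lambda)/4$.

Since $\widehat J^s(0)=\log2$ and $\widehat J^s(\theta)\ge\mu\|\theta\|^2/2-\lambda$, we have $\|\widehat\theta\|\le C$. For a unit vector $\mathbf e$, let $z_{\mathbf e}$ be the empirical quantile function of the $\langle\mathbf e,Z_i\rangle$. The first bound in (10) gives
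$$|z_{\mathbf e}(u)|\le\sqrt{18/a}\qquad\text{for }u\in\mathcal U:=[a/2,1-a/2]. \tag{11}$$

**Step 2: Part (a).** Let $u_-=w^{-1}(1/4)$ and $u_+=w^{-1}(3/4)$. By Chebyshev's inequality, both lie within $2v$ of $\alpha$. By (1), $u_+-u_-\ge v/2$. Choose $s_0$ so that $2v\le a/2$ and $nv\ge8$.

Put $r=\lceil nu_-\rceil$ and $r'=\lceil nu_+\rceil$. By (1), $w_r$ and $w_{r'}$ lie within $1/(nv)$ of $1/4$ and $3/4$, respectively. Hence $w_{r'}-w_r\ge1/4$.

The examples $i,j$ with these ranks have bounded logits by (11). Their margin gradients are therefore multiples of $Z_i$ and $Z_j$ with coefficients at least $c$. Proposition 1 and (10) give
$$\Delta:=Q(u_+)-Q(u_-)\ge c\,d/n.$$
Since $1/4\le H\le3/4$ on $[Q(u_-),Q(u_+))$, Lemma 1 yields
$$S(\widehat\theta)\ge\Delta/4,\qquad B(\widehat\theta)\ge v\Delta/32. \tag{12}$$
This proves (a).

**Step 3: The minimizer is bounded away from zero.** Assume the hypotheses of (b), and let $\bar Z$ be the sample mean of the $Z_i$. Chebyshev's inequality in the direction of $\mathbb EZ$ gives $\|\bar Z\|\ge b/2$, except with probability $4/(nb^2)$.

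The average of $J_\pi$ over all $\pi$ is an upper bound on $\widehat J^s$. It has an $L$-Lipschitz gradient, equal to $-(1+\lambda(1-\alpha))\bar Z/2$ at zero. Hence $\min\widehat J^s\le\log2-b^2/(32L)$. On the other hand, (10) and $|M_i|\le|\langle\theta,Z_i\rangle|/2$ give
$$\widehat J^s(\theta)\ge\log2-\tfrac32(1+\lambda)\|\theta\|.$$
Therefore $\|\widehat\theta\|\ge c$.

**Step 4: Quantile increments.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Consider a class of sets with growth function $\Pi$, and let $\gamma=(\log\Pi(2n)+\log(4n))/n$. With probability at least $1-2/n$, every set $A$ in the class satisfies
$$\mathbb P(A)\le2\mathbb P_n(A)+4\gamma,\qquad \mathbb P_n(A)\le2\mathbb P(A)+4\gamma,$$
where $\mathbb P_n$ is the empirical measure. For open and closed slabs in $\mathbb R^d$, Sauer's lemma gives $\Pi(2n)\le(2en/(d+1))^{2(d+1)}$. Thus $\gamma\le C\Lambda$, where $\Lambda=\Gamma d/n$.

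The density of $Z$ is the standard Gaussian density multiplied by $\eta_{+1}(z)+\eta_{-1}(-z)\in[2\rho,2]$. So every unit projection of $Z$ has density between $c$ and $C$ on the range in (11).

Take $u<u'$ in $\mathcal U$. The open slab between $z_{\mathbf e}(u)$ and $z_{\mathbf e}(u')$ has empirical mass at most $u'-u$, and the closed slab has empirical mass at least $u'-u$. Both have population mass comparable to their width. With $\mathbf e=\widehat\theta/\|\widehat\theta\|$, we have $Q=\tanh(\|\widehat\theta\|z_{\mathbf e}/2)$. Since $c\le\|\widehat\theta\|\le C$, it follows that
$$c(u'-u)-C\Lambda\le Q(u')-Q(u)\le C(u'-u+\Lambda). \tag{13}$$

**Step 5: Part (b).** For every $u\in(0,1)$, we have $|Q(u)-Q(\alpha)|\le C(|u-\alpha|+\Lambda)$. This follows from (13) inside $\mathcal U$, and from $|Q|\le1$ outside it. Therefore
$$S(\widehat\theta)\le\mathbb E|Q(U)-Q(\alpha)|\le C(v+\Lambda),\qquad B(\widehat\theta)=\mathbb E\int_\alpha^U\big(Q(u)-Q(\alpha)\big)\,du\le Cv(v+\Lambda).$$
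For the lower bounds, Step 2 and (13) give $\Delta\ge\max\{c\Lambda/\Gamma,\ cv-C\Lambda\}$. Use the second term when $cv\ge2C\Lambda$, and the first otherwise. In both cases $\Delta\ge c'(v+\Lambda)/\Gamma$, and (12) completes the proof. ∎

### A.6 Proof of Proposition 2

If the clean label has margin $z$, the conditional cross-entropy is
$$\ell(z)=-(1-\rho)\log\frac{1+z}2-\rho\log\frac{1-z}2.$$
It satisfies $\ell'=\phi$ and $\ell''>0$. The function $\omega$ is positive and strictly increasing, so the same holds for $m$. Hence
$$G(m(x))=\rho+(1-\rho)x,\qquad G(-m(x))=\rho(1-x). \tag{14}$$

The pointwise objective of Lemma 2 is $F(z)=\ell(z)-\lambda[(1-\rho)\Phi(z)+\rho\Phi(-z)]$, with
$$F'(z)=\phi(z)-\lambda[(1-\rho)H(z)-\rho H(-z)].$$
By (14), $F'=0$ on $[m(0),m(1)]$. The bracket is constant on $[0,m(0)]$ and on $[m(1),1)$, so $F'<0$ on $[0,m(0))$ and $F'>0$ on $(m(1),1)$. Also, $F(-z)\ge F(z)$ for $z\ge0$, because $\rho<1/2$. Every $m(x)$ thus minimizes $F$, and Lemma 2 proves optimality. The claim about the density follows from (14), since $m$ is smooth and $m'>0$ on $(0,1)$.

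The variable $V=w(U)$ is uniform for every $s$, and $U\to\alpha$ in probability.

- If $\alpha>\rho$, then $w(\rho)\to0$. On $\{U>\rho\}$, we have $\widehat\tau=m(x)$ with $x=(U-\rho)/(1-\rho)$, and $|\omega(x)-(1-\rho)V|\le w(\rho)$.
- If $\alpha<\rho$, then $w(\rho)\to1$. On $\{U<\rho\}$, we have $\widehat\tau=-m(x)$ with $x=1-U/\rho$, and $|\omega(x)-(1-\rho-\rho V)|\le1-w(\rho)$.

Continuity of $\phi^{-1}$ gives both limits. ∎

### A.7 Proofs of the Technical Lemmas

**Proof of Lemma 1.** Since $Q(u)=1-\int_{-1}^1\mathbf 1[G(t)\ge u]\,dt$, we have
$$-\int_u^1Q=u-1+\int_{-1}^1(G(t)-u)_+\,dt.$$
Taking $u=U$ and averaging gives the formula for $\mathcal L^s$. Subtracting the case $u=\alpha$ gives $B=\int_{-1}^1j(G(t))\,dt$, where
$$j(x)=W(x)-(x-\alpha)_+=\min\{\mathbb E(x-U)_+,\ \mathbb E(U-x)_+\}.$$
Thus $0\le j\le j(\alpha)=\mathbb E|U-\alpha|/2\le v/2$, which gives $0\le B\le v$.

Because $w'\le1/v$, we have $\mathbb E(x-U)_+\ge vw(x)^2/2$ and $\mathbb E(U-x)_+\ge v(1-w(x))^2/2$. This proves the lower bound on $B$. The bound on $S$ follows from $\mathbb E|\widehat\tau-t|=\int_{-\infty}^tH+\int_t^\infty(1-H)$. ∎

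**Proof of Lemma 2.** We have $\Phi(m)=\int_{-1}^mw(G_0(t))\,dt$, and hence
$$\mathbb E\Phi(M)=\int_{-1}^1w(G_0(t))(1-G(t))\,dt.$$
Together with Lemma 1, this gives (3). Since $R\ge0$, pointwise optimality implies that $f_0$ is a minimizer.

Conversely, let $f_0$ be a minimizer. Apply (3) to the classifier that uses $f$ with probability $\epsilon$ and $f_0$ otherwise. This gives
$$0\le\epsilon\,\mathbb E[F_X(P)-F_X(P_0)]+\lambda\epsilon^2/v,$$
so the expectation is nonnegative for every $f$. Fix a probability vector $p$ with positive rational coordinates. Let $f$ output $p$ when $F_X(p)<F_X(P_0)$, and $P_0$ otherwise. It follows that $F_X(P_0)\le F_X(p)$ almost surely. Such vectors form a countable dense set, and $F_x$ is continuous in the interior of the simplex and infinite on its boundary. This proves the claim. ∎

**Proof of Lemma 3.** Each objective depends only on the joint law of $(\eta(X),P)$. The laws with the prescribed first marginal form a weakly compact set, and each is realized by a randomized classifier. Cross-entropy is lower semicontinuous on this set, and the three margin risks are continuous. A minimizer therefore exists.

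For the second claim, first mix $P$ slightly with the uniform vector, and then round it to a fine finite net of positive vectors. The resulting increase in each objective can be made arbitrarily small. Next, partition the input space into finitely many cells on which $\eta$ varies by at most $\epsilon$. Since $X$ has no atoms, each cell can be split into pieces whose probabilities match the conditional law of the rounded output. This defines a deterministic classifier. Its joint law of $(P,\widetilde Y)$ differs from that of the rounded classifier by $O(K\epsilon)$ in total variation, on the same finite support. Letting $\epsilon\to0$ completes the proof. ∎
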